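\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Etr}{\mathbb E_{\rm tr}}
\newcommand{\Ete}{\mathbb E_{\rm te}}
\newcommand{\I}{\mathcal I}
\newcommand{\M}{\mathcal M}
\newcommand{\LL}{\mathcal L}
\newcommand{\KK}{\mathcal K}
\newcommand{\CC}{\mathcal C}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{Why Spurious Features Are Memorized:\\ A Tight Law for Arbitrary Learning Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
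Random features and neural tangent kernels that overfit are known to memorize spurious features: they respond to a fragment of a training input that is unrelated to its label. We ask whether any other architecture or training method can avoid this. The answer depends on two quantities: \emph{(i)} the information $\I$ that the model retains per training sample, and \emph{(ii)} the fraction $\delta$ of the input that can be resampled while keeping a constant generalization gap. For inputs with independent coordinates and for \emph{every} learning algorithm, two black-box queries built from a random fraction $\alpha\le 1/2$ of a sample distinguish training from test data with advantage $\alpha^{O((\I+1)/\delta)}$. The exponent is optimal up to a constant, even against white-box attacks. As a consequence, fitting $N$ noisy labels robustly while keeping their spurious features untraceable takes information of order $N\log N$. On finite alphabets, we also prove that the labels themselves leak, by an amount independent of sample size, dimension and architecture. This rests on a dimension-free backward uniqueness theorem for the Ornstein--Uhlenbeck semigroup in $L^1$. Finally, for minimum-norm interpolation with any feature map and for Bayesian networks with any prior, we remove the dependence on $\I$ and give a sharp lower bound on the feature alignment.
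\end{abstract}

\section{Introduction}

A trained network often responds to parts of its training inputs that say nothing about the task. The background of a training image can draw out its label \cite{leino,yang}, or even the object that stood in front of it \cite{meehan}. Bombari and Mondelli \cite{BM} gave this phenomenon a precise form. They split a sample as $z=[x,y]$, replace $x$ by an independent copy, and evaluate the model on the resulting spurious sample. For random features (RF) and the neural tangent kernel (NTK), the output remains tied to the original label through a \emph{feature alignment} that concentrates on a positive constant. This constant depends on the activation, and their paper ends by asking which models are less prone to memorization.

Existing theory does not say whether the phenomenon can be avoided at all. The analysis of \cite{BM} concerns two models whose features are not learned. There are lower bounds on memorization for all algorithms \cite{yeom,brown,attias,FKL}, but they concern the entire sample and imply nothing about a fragment. For instance, a table indexed by a hash of the input can fit every label, yet be useless to somebody who holds half of an input.

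We answer the question for arbitrary learning algorithms, on inputs with independent coordinates. The spurious feature $y$ is a fraction $\alpha$ of the coordinates, at a location unknown to the learner. A model that overfits turns out to have two ways of hiding it.
\begin{enumerate}
\item It can be \emph{brittle}, like the hash table, so that resampling a tiny fraction $\delta$ of a training input already destroys the fit.
\item It can retain a large amount of \emph{information} $\I$ per training sample. In other words, revealing less about the fragments requires storing more about the samples.
\end{enumerate}
There is no third way, and the two resources enter only through the ratio $\I/\delta$. More precisely, our contributions are the following.
\begin{itemize}
\item Every algorithm memorizes spurious features at level $\alpha^{O((\I+1)/\delta)}$, and two queries on spurious samples detect this (Theorem \ref{thm:law}). If $\I=o(\log N)$, the fragments identify the training set with probability tending to one.
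\item If $\I$ and $1/\delta$ are bounded, the fragment reveals the \emph{label} with an advantage bounded away from zero (Theorem \ref{thm:label}).
\item Some interpolator limits every white-box attack to an advantage of $\alpha^{\Omega(\I/\delta)}$ (Theorem \ref{thm:tight}). Both the exponent and the threshold $\log N$ are therefore of the right order. The second query is also necessary (Proposition \ref{prop:double}).
\item Minimum-norm interpolators and Bayesian networks gain nothing from their size. Their feature alignment obeys a sharp lower bound that depends only on how brittle they are (Theorem \ref{thm:kernel}).
\end{itemize}
The first two results assume nothing about depth, width, activation or optimizer, so they include models that learn their features.

\section{Related work}

\paragraph{Spurious features.}
Theory has mostly addressed features that are correlated with the label \cite{sagawa,bayat}. Rare and uncorrelated features are studied in \cite{yang,BM}, and \cite{BM} is the closest work to ours. Reconstruction of whole inputs from an over-parameterized RF model is considered in \cite{iurada}. The theoretical results of all these papers fix the model.

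\paragraph{Memorization and information.}
A generalization gap gives a membership attack to anybody who holds the entire sample \cite{yeom}. In practice, the gap survives small perturbations of the input \cite{choquette}, which is the hypothesis that we use. For some tasks, accurate learning requires memorizing labels \cite{feldman} or storing much information about the samples \cite{brown,FKL}. In convex optimization, this leads to membership and reconstruction attacks \cite{attias,levi}. Those works derive privacy loss from \emph{large} information, whereas we derive it from \emph{small} information. The law of robustness \cite{BS} is similar in spirit, as it shows that adversarially robust interpolation needs order $Nd$ parameters. We only ask for robustness to random perturbations. The change of measure in Lemma \ref{lem:transfer} is standard \cite{XR,bassily}.

\paragraph{Techniques.}
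Combining duality with the three-lines theorem comes from population recovery \cite{MS,PSW}, and log-convexity of noise stability was used for hashing lower bounds in \cite{OWZ}. These tools need an $L^2$ or $L^\infty$ bound, which mutual information does not provide. The second query and Lemma \ref{lem:backward} overcome this obstacle. The proof of that lemma uses a compactness version of the decomposition of Gaussian polynomials into nearly Gaussian pieces \cite{kane,DS}, previously applied to non-interactive simulation \cite{DMN}. Our upper bounds use coset coding \cite{OW}, in a way related to fuzzy extractors \cite{dodis}, and the high-frequency perturbations familiar from deconvolution \cite{fan}.

\section{Preliminaries}

\paragraph{Notation.}
The letters $c,C$ denote positive absolute constants, whose values may change from line to line. Logarithms are natural. Norms $\norm{\cdot}_1,\norm{\cdot}_2$ of functions refer to the underlying probability measure.

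\paragraph{Setting.}
The training set $(Z,G)$ consists of $N$ i.i.d.\ pairs $(z_i,g_i)$.

\begin{assumption}[Data distribution]\label{ass:data}
The $d$ coordinates of $z$ are independent, with values in arbitrary measurable spaces. The label satisfies $|g|\le1$, and its law given $z$ is arbitrary.
\end{assumption}

This assumption is in force throughout. A \emph{learning algorithm} is any randomized map from $(Z,G)$ to a model $f$ with values in $[-1,1]$, such that $f(z)$ is jointly measurable. We write $\Etr$ for the expectation in which $(z,g)$ is a uniformly chosen training pair, and $\Ete$ for the one in which it is a fresh pair. Both also average over the training set and the model.

\paragraph{Information.}
The information per sample is the normalized mutual information
\begin{equation}
\I:=\frac1N\, I\big(f;(Z,G)\big).
\end{equation}
A model stored in $b$ bits has $\I\le b/N$. The information can also be bounded for networks of unlimited size. A sample from a posterior whose likelihood lies in $[e^{-\beta},1]$ has $\I\le\beta$. If $\mathcal N(0,\sigma^2I)$ noise is added to trained weights $\theta$, the resulting model has $\I\le \E\norm{\theta-\theta_0}_2^2/(2\sigma^2N)$, where $\theta_0$ is the initialization.

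\paragraph{Robust overfitting.}
For $\rho\in[0,1]$, the \emph{spurious sample} $z^\rho$ is obtained by keeping each coordinate of $z$ with probability $\rho$ and resampling it otherwise, independently across coordinates. We set $T_\rho f(z):=\E[f(z^\rho)\mid z]$.

\begin{definition}
For $\delta\in[0,1/2]$, the \emph{robust generalization gap} is
\begin{equation}
\Delta_\delta:=(\Etr-\Ete)\big[g\,f(z^{1-\delta})\big].
\end{equation}
We denote by $\hat\Delta_\delta$ the same difference computed conditionally on $(f,Z,G)$.
\end{definition}

For a binary classifier, $\Delta_\delta/2$ is the difference between the accuracies on slightly perturbed training and test inputs. The usual gap is $\Delta_0$.

\paragraph{Memorization of spurious features.}
Fix $\alpha\in(0,1)$. The spurious feature of $z$ is $y=(S,z_S)$, where $S$ contains each coordinate independently with probability $\alpha$. The location has to be hidden from the learner, which could otherwise ignore it. Suppose, however, that the coordinates are i.i.d., the labels are independent of them, and the algorithm treats coordinates symmetrically. Then only $|S|$ matters, and our lower bounds on $\M$ and $\LL$ below hold for a fixed block of $2\alpha d$ coordinates as in \cite{BM}, up to an error $Ce^{-c\alpha d}$.

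If $\rho,\rho'\le\alpha/2$, one can generate from $y$ alone two spurious samples $z^\rho,\tilde z^{\rho'}$ that are independent given $z$, since together they use each coordinate with probability at most $\alpha$. We define
\begin{equation}\label{eq:M}
\M(\alpha):=\sup_{\rho,\rho'\le\alpha/2}\max\Big\{\big|(\Etr-\Ete)[g\,f(z^\rho)]\big|,\ \big|(\Etr-\Ete)[f(z^\rho)f(\tilde z^{\rho'})]\big|\Big\}.
\end{equation}
The first term corresponds to the spurious accuracy of \cite{BM}. The second measures how often two spurious queries agree. Subtracting the test value removes whatever the model has legitimately learned about $y$.

When $\E[g\mid z]=0$, no feature is correlated with the label, and we also consider the \emph{label leakage}
\begin{equation}
\LL(\alpha):=\sup_{|\psi|\le1}\Etr\big[g\,\psi(f,y)\big].
\end{equation}
This is the largest covariance with the label that can be obtained from the model and the spurious feature. For a general task, the same definition and results apply to the label noise $\xi=g-\E[g\mid z]$, by treating $\xi/2$ as the label.

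\section{Memorization and extrapolation}

The robust gap describes the model close to a training input, and $\M(\alpha)$ describes it far away. On test data, the far behaviour determines the near one.

\begin{lemma}\label{lem:extra}
Let $\delta\in(0,1/2]$, $K>0$ and $B=(2/\alpha)^{\pi K/\delta}$. There are finitely many $\rho_k\le\alpha/2$ and $b_k\in\R$, depending only on $\alpha,\delta,K$, such that $\sum_k|b_k|\le B$ and the operator $A=\sum_kb_kT_{\rho_k}$ satisfies
\begin{equation}
\norm{T_{1-\delta}f-Af}_2\le e^{-K}\norm f_2\qquad\text{for every }f.
\end{equation}
\end{lemma}

The error could still be large on the training inputs, since $f$ depends on them. Placing many training inputs in a rare set, however, costs information.

\begin{lemma}\label{lem:transfer}
Associate with each model $f$ a function $r_f$ such that $\norm{r_f}_2\le e^{-K}$. Let $\hat\eta$ be the fraction of training inputs with $|r_f(z_i)|>e^{-K/2}$. Then $\E\hat\eta\le(\I+1)/K$.
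\end{lemma}

Both lemmas are proved in Appendix \ref{app:law}. They do not yet give a lower bound on memorization. The function $Af$ can be as large as $B$ on the exceptional inputs, and $B$ is exponential in $K$ while their fraction decays only as $1/K$. A few samples can thus cancel the contribution of all the others. The next section gives two ways of dealing with this.

\section{Main results for arbitrary algorithms}

\begin{theorem}\label{thm:law}
Let $\alpha\in(0,1)$ and $\delta\in(0,1/2]$.
\begin{enumerate}
\item[(i)] Every learning algorithm with $\Delta_\delta\ge\Delta>0$ satisfies
\begin{equation}\label{eq:law}
\M(\alpha)\ \ge\ \Big(\frac\alpha2\Big)^{800(\I+1)/(\delta\Delta^2)}.
\end{equation}
\item[(ii)] Fix $\alpha,\delta,\Delta>0$ and let $N\to\infty$. Suppose that $\I=o(\log N)$ and that $\hat\Delta_\delta\ge\Delta$ with probability tending to one. Then a test making two queries per pair distinguishes the training pairs $(y_i,g_i)_{i\le N}$ from $N$ fresh pairs, with error probability tending to zero. The test is calibrated on fresh data and does not depend on the learning algorithm.
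\end{enumerate}
\end{theorem}

The bound \eqref{eq:law} involves neither $N$ nor $d$. It can be read as a converse to \cite{BM}. There, a small generalization error implies little memorization. Here, little memorization implies a small robust gap, whenever $\I$ is bounded.

\paragraph{Proof sketch.}
\emph{\underline{Step 1: Extrapolation.}} By Lemmas \ref{lem:extra} and \ref{lem:transfer}, $Af$ is close to $T_{1-\delta}f$ on most training inputs.

\emph{\underline{Step 2: The second query.}} The square $(Af)^2$ is a linear combination of agreements between two spurious queries. If $\M(\alpha)\ll B^{-2}$, it has about the same mean on training and test data, and on test data this mean is of order one. The exceptional inputs then contribute little, by Cauchy--Schwarz.

\emph{\underline{Step 3: Conclusion.}} The robust gap is therefore close to $(\Etr-\Ete)[g\,Af(z)]$, which is at most $B\M(\alpha)$. This is a contradiction when $K$ is a large multiple of $(\I+1)/\Delta^2$.

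The proof of \eqref{eq:law} only uses that $t\mapsto T_{e^{-t}}$ is a symmetric Markov semigroup. It therefore holds for any input distribution, if $z^\rho$ is generated by running a reversible Markov process, such as Glauber dynamics, for time $\log(1/\rho)$.

For many architectures, robustness of the fit need not be assumed. Recall that the \emph{average sensitivity} of $f$ is $\sum_j\E\,\mathrm{Var}_{z_j}(f)$. On standard Gaussian inputs, the Poincar\'e inequality bounds it by the squared Lipschitz constant.

\begin{proposition}\label{prop:lip}
Suppose that $\Delta_0>0$ and that every output has average sensitivity at most $\Lambda^2$, where $\Lambda\ge1$. Then $\Delta_\delta\ge\Delta_0/2$ for $\delta=\Lambda^{-2}\exp(-16(\I+1)/\Delta_0)$.
\end{proposition}

Hence, for networks with bounded sensitivity and bounded information per sample, any non-vanishing generalization gap forces non-vanishing memorization at every $\alpha$.

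Theorem \ref{thm:law} shows that the model recognizes the spurious feature. It leaves open whether the feature gives away its label, which is the notion of memorization in \cite{BM}. This is unavoidable too.

\begin{theorem}\label{thm:label}
Let the coordinates be i.i.d.\ with a law $P_0$ on a finite set, and let $\E[g\mid z]=0$. For all $\alpha\in(0,1)$, $\delta\in(0,1/2]$ and $\Delta,\I_0>0$, there is $\varepsilon=\varepsilon(P_0,\alpha,\delta,\Delta,\I_0)>0$ such that, for all $N$ and $d$, every learning algorithm with $\I\le\I_0$ and $\Delta_\delta\ge\Delta$ satisfies
\begin{equation}
\LL(\alpha)\ge\varepsilon.
\end{equation}
\end{theorem}

\paragraph{Proof sketch.}
The second query is no longer available, because the two labels may share the same heavy tail. We replace $A$ by a nonlinear extrapolation that stays bounded.

\emph{\underline{Step 1: Gaussian lift.}} We write each coordinate as a function of a Gaussian variable. The spurious feature allows one to simulate a noisy observation of the Gaussian vector.

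\emph{\underline{Step 2: Reduction to finitely many variables.}} Along a subsequence of putative counterexamples, $T_{1-\delta}f$ is close to a bounded function of finitely many polynomials that are jointly asymptotically Gaussian.

\emph{\underline{Step 3: Deconvolution.}} The noise acts on these polynomials as a Gaussian channel of fixed dimension, which can be inverted on bounded trigonometric polynomials.

The argument is by compactness and gives no explicit $\varepsilon$. Proposition \ref{prop:double} below shows that $\varepsilon$ cannot be of the form \eqref{eq:law}.

\section{Matching upper bounds}

In this section, $z$ is uniform on $\{\pm1\}^d$ and $g$ is an independent uniform sign.

\begin{theorem}\label{thm:tight}
There are $c,C>0$ with the following property. Let $0<\delta\le c\min\{1,\log(1/\alpha)\}$, let $2\le n\le\delta\sqrt d$ be even, and let $N\le d^{c/\delta}$. Some algorithm interpolates the training set with probability at least $1-CN^{-2}$ and has
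\begin{equation}
\I\le n,\qquad \Delta_\delta\ge1-2e^{-cn}-CN^{-2}.
\end{equation}
Moreover, consider its parameters together with any $k$ training pairs $(y_i,g_i)$. Their joint law changes in total variation by at most
\begin{equation}\label{eq:tight}
k\,\alpha^{cn/\delta}+CN^{-2}
\end{equation}
when these pairs are replaced by fresh ones.
\end{theorem}

Theorems \ref{thm:law} and \ref{thm:tight} match in two ways. First, fix $\alpha\le1/2$, a small $\delta$ and a large $n$, and let $N\to\infty$ with $N\le d^{c/\delta}$. Taking $k=1$ gives
\begin{equation}
\inf\big\{\M(\alpha):\ \I\le n,\ \Delta_\delta\ge1/2\big\}=\alpha^{\Theta(n/\delta)}.
\end{equation}
The same holds with the best white-box advantage in place of $\M(\alpha)$.

Second, take $k=N$ and let $n$ be a large multiple of $\delta\log N/\log(1/\alpha)$. Then \eqref{eq:tight} tends to zero and $\hat\Delta_\delta\to1$ in probability. In view of Theorem \ref{thm:law}(ii), total information of order $N\log N$ is necessary and sufficient for a robust fit whose spurious features are untraceable. By Theorem \ref{thm:tight} with constant $n$, the robust fit alone needs only $O(N)$.

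\paragraph{Proof sketch.}
We split the input into $n$ blocks and compute on each the sign of a random polynomial of degree $D\asymp1/\delta$. Each sign usually survives a $\delta$-perturbation, but a fragment reveals it with probability at most $\alpha^{D/2}$. We condition the polynomials so that the $n$ signs of every training input lie in a coset of a linear code, chosen according to the label. The distance between the cosets makes the fit robust. The dual distance forces an attacker to learn $\Omega(n)$ signs before seeing anything. The sampling step is not claimed to be efficient.

Replacing the cosets with heavy-tailed distributions hides the labels much better.

\begin{proposition}\label{prop:double}
Fix $\alpha\in(0,1)$ and $0<\delta\le c$. For all sufficiently large $N\le d^{c/\delta}$, some algorithm has $\I\le C$, $\Delta_\delta\ge1/4$ and
\begin{equation}
\LL(\alpha)\le C\exp\big(-c\,\alpha^{-c/\delta}\big).
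\end{equation}
\end{proposition}

The first term of \eqref{eq:M} is at most $\LL(\alpha)$. Thus \eqref{eq:law} is false for the spurious accuracy alone.

\section{Main result for arbitrary feature maps and priors}

The algorithm of Theorem \ref{thm:tight} spends its information on a code. Two standard families of learners cannot do so, however large they are.
\begin{enumerate}
\item[(a)] \emph{Minimum-norm interpolation} with an arbitrary feature map $\varphi$. We set $\KK(z,z')=\varphi(z)^\top P^\perp\varphi(z')$, where $P^\perp$ projects orthogonally to $\varphi(z_2),\dots,\varphi(z_N)$.
\item[(b)] \emph{Bayesian classification} of labels $g=\pm1$, with likelihood $(1+gf(z))/2$ and an arbitrary prior. This includes finite networks of any architecture with all layers trained. The prediction is the posterior mean, and $\KK(z,z')$ is the posterior covariance of $f(z)$ and $f(z')$ given samples $2,\dots,N$.
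\end{enumerate}
Let $m$ and $m_{-1}$ be the predictions with and without the first sample. Whenever these are defined and $\KK(z_1,z_1)>0$, we have
\begin{equation}\label{eq:align}
m(z)-m_{-1}(z)=\mathcal F(z,z_1)\big(m(z_1)-m_{-1}(z_1)\big),\qquad \mathcal F(z,z_1):=\frac{\KK(z,z_1)}{\KK(z_1,z_1)}.
\end{equation}
In case (a), this is \cite[Lemma 4.1]{BM} and $\mathcal F$ is their feature alignment. In case (b), it follows from Bayes' rule; see \eqref{eq:bayes}. We study the symmetrized alignment
\begin{equation}
\Gamma(\rho):=\E\Bigg[\frac{\KK(z_1^\rho,z_1)}{\sqrt{\KK(z_1^\rho,z_1^\rho)\,\KK(z_1,z_1)}}\Bigg],
\end{equation}
with $0/0=0$. The ratio is the signed geometric mean of $\mathcal F(z_1^\rho,z_1)$ and $\mathcal F(z_1,z_1^\rho)$, which have the same law. So if the alignment concentrates on a constant $\gamma$, then $\Gamma(\rho)=\gamma+o(1)$.

\begin{theorem}\label{thm:kernel}
Let $\delta>0$ and $0<\alpha<1-\delta$.
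\begin{enumerate}
\item[(i)] For every feature map and every prior,
\begin{equation}\label{eq:frontier}
\Gamma(\alpha)-\Gamma(0)\ \ge\ \big(\Gamma(1-\delta)-\Gamma(0)\big)^{\log\alpha/\log(1-\delta)}.
\end{equation}
In case (a), $\Gamma(0)\le1/N$ if the kernel matrix of $N+1$ samples is almost surely invertible. Equality in \eqref{eq:frontier} is attained as $d\to\infty$ by the multilinear monomials of any fixed degree $l\ge1$ on the uniform hypercube, when $N=o(d^l)$.
\item[(ii)] In case (b), suppose that $|f|\le1-\kappa$ under the prior and that $\mathrm{Var}(g\mid z)\ge\kappa>0$. Let $\CC(\rho)=\mathrm{Cov}(m(z_1^\rho),\xi_1)$. If $\CC(1-\delta)-\CC(0)\ge\CC(1)/2$, then
\begin{equation}
\alpha^{\pi\log(2/\kappa)/\delta}\;\CC(1)\ \le\ \sup_{\rho\le\alpha}|\CC(\rho)-\CC(0)|\ \le\ \kappa^{-2}\,\CC(1).
\end{equation}
\end{enumerate}
\end{theorem}

\paragraph{Discussion.}
Part (i) answers the question of \cite{BM} about architectures, for randomly located spurious features. It was observed there that high-order Hermite components reduce the alignment. They also make the influence of a sample brittle, and \eqref{eq:frontier} shows that depth, convolution and attention cannot improve on this trade-off. In part (ii), $\CC(1)$ is the generalization gap with respect to fresh labels on the same inputs. Thus, the spurious covariance is proportional to the generalization gap, from above and from below, for Bayesian networks that learn their features. The proof is in Appendix \ref{app:kernel}.

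\section{Conclusions}

We have shown that the memorization of spurious features follows from robust overfitting with limited information, whatever the model. Its smallest possible level is $\alpha^{\Theta(\I/\delta)}$, and the labels leak as well. For minimum-norm and Bayesian learners, the alignment has a lower bound that does not decay with the size of the model.

Our constants are not optimized, and the general bound is small when $\I$ is large, as Theorem \ref{thm:tight} shows it must be. It remains open to find the leading constant in the $N\log N$ threshold and the true rate in Theorem \ref{thm:label}. It would also be useful to know whether the guarantees of Theorem \ref{thm:tight} can be reached by gradient-based training.

\appendix

\section{Additional notation and standard facts}\label{app:facts}

\paragraph{Product spaces.}
Every square-integrable function on a product space, possibly Hilbert-valued, has an orthogonal decomposition $f=\sum_{S\subseteq[d]}f_S$ such that $T_\rho f=\sum_S\rho^{|S|}f_S$. Its average sensitivity is $\sum_S|S|\norm{f_S}_2^2$; see \cite[Chapter 8]{OD}.

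\paragraph{Simulation from erasures.}
Let $(\nu_\sigma)$ be finitely many probability measures whose minimum has mass at least $1-a$. Then $\nu_\sigma=(1-a)\nu+a\nu'_\sigma$ for some probability measures $\nu,\nu'_\sigma$. Hence the channel $\sigma\mapsto\nu_\sigma$ can be simulated by an observer who sees $\sigma$ with probability $a$ and otherwise sees nothing.

\paragraph{Gaussian space.}
For independent standard Gaussian vectors $X,X'$, let $U_\rho h(X)=\E[h(\rho X+\sqrt{1-\rho^2}X')\mid X]$. This operator is self-adjoint and acts as $\rho^l$ on the $l$-th Wiener chaos. We write $J_l$ for the projection on that chaos. Its elements have the form $I_l(q)$ for symmetric $l$-tensors $q$. They satisfy $\E[I_l(q)I_a(q')I_{l-a}(q'')]=l!\,\langle q,q'\otimes q''\rangle$. On polynomials of a given degree, the $L^2$ and $L^4$ norms are equivalent with dimension-free constants.

We use the theorems of Nualart--Peccati and Peccati--Tudor \cite[Theorems 5.2.7 and 6.2.3]{NP} in the following form.
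\begin{enumerate}
\item[(G1)] If the variance of $I_l(q_n)$ converges and the contractions $q_n\otimes_aq_n$ tend to zero in norm for all $1\le a<l$, then $I_l(q_n)$ converges in law to a Gaussian.
\item[(G2)] Consider finitely many sequences, each lying in a chaos of fixed order. If each converges in law to a Gaussian and their covariance matrix converges, then they converge jointly to the centered Gaussian vector with the limiting covariance.
\end{enumerate}

\section{Proofs for the two-query law}\label{app:law}

\begin{lemma}\label{lem:three}
Let $H$ be continuous and bounded by $1$ in modulus on $\{\mathrm{Re}\,\zeta\ge0\}$, and holomorphic in the interior. If $0<\tau<t$ and $\epsilon=\sup_{t'\ge t}|H(t')|$, then $|H(\tau)|\le\epsilon^{2\tau/(\pi t)}$.
\end{lemma}

\begin{proof}
The map $v\mapsto t\sin v$ sends the strip $0\le\mathrm{Re}\,v\le\pi/2$ into the closed right half-plane, and its right edge onto $[t,\infty)$. Hadamard's three-lines theorem, applied to $H(t\sin v)$, gives $|H(\tau)|\le\epsilon^{(2/\pi)\arcsin(\tau/t)}$. The claim follows since $\epsilon\le1$ and $\arcsin x\ge x$.
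\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:extra}]
Set $t=\log(2/\alpha)$ and $\tau=-\log(1-\delta)$, so that $\delta\le\tau<t$. In $C_0[0,\infty)$, let $\mathcal B$ be the convex set of finite sums $s\mapsto\sum_kb_ke^{-t_ks}$ with $t_k\ge t$ and $\sum_k|b_k|\le B$. We claim that $s\mapsto e^{-\tau s}$ is at uniform distance at most $e^{-2K}$ from $\mathcal B$.

Otherwise, Hahn--Banach gives a signed measure $\mu$ of total variation norm at most $1$ whose Laplace transform $H(\zeta)=\int e^{-\zeta s}\mu(ds)$ satisfies
\[
H(\tau)>e^{-2K}+B\epsilon,\qquad\epsilon:=\sup_{t'\ge t}|H(t')|.
\]
As $H(\tau)\le1$, this forces $\epsilon<1/B\le e^{-\pi Kt/\tau}$. Lemma \ref{lem:three} then gives $H(\tau)\le e^{-2K}$, a contradiction.

Choose an element of $\mathcal B$ within distance $e^{-K}$ and put $\rho_k=e^{-t_k}$. Then $|(1-\delta)^l-\sum_kb_k\rho_k^l|\le e^{-K}$ for all $l\ge0$. The orthogonal decomposition of $f$ gives the result.
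\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:transfer}]
For fixed $f$, the set $\{|r_f|>e^{-K/2}\}$ has probability at most $e^{-K}$. Under the product of the laws of $f$ and $(Z,G)$, the expectation of $e^{KN\hat\eta}$ is therefore at most $(1+e^Ke^{-K})^N=2^N$. The Donsker--Varadhan inequality gives $KN\,\E\hat\eta\le N\I+N\log2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}]
For $K\ge1$, take $A$ and $B$ from Lemma \ref{lem:extra}, and let $r_f=T_{1-\delta}f-Af$. Then $\norm{r_f}_2\le e^{-K}$ and $\norm{Af}_2\le1+e^{-K}$.

\emph{Part (i).} Let $K=100(\I+1)/\Delta^2$, and note that $\Delta\le2$. Expanding $A$ in the definition \eqref{eq:M}, we have
\[
\big|(\Etr-\Ete)[g\,Af(z)]\big|\le B\M(\alpha),\qquad\big|(\Etr-\Ete)[(Af(z))^2]\big|\le B^2\M(\alpha).
\]
Suppose that $\M(\alpha)\le\Delta/(4B^2)$. Then $\Etr[(Af)^2]\le(1+e^{-K})^2+1/2\le4$. Since $|T_{1-\delta}f|\le1$, it follows that $\Etr[r_f^2]\le9$. Splitting according to whether $|r_f|>e^{-K/2}$, Lemma \ref{lem:transfer} and Cauchy--Schwarz give
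\begin{equation}\label{eq:split}
\Etr|r_f|\le e^{-K/2}+3\sqrt{(\I+1)/K}.
\end{equation}
Using $e^{-K}\le e^{-K/2}\le K^{-1/2}$, we obtain
\[
\Delta\le\Delta_\delta\le B\M(\alpha)+\Etr|r_f|+\Ete|r_f|\le\frac\Delta4+5\sqrt{\frac{\I+1}K}=\frac{3\Delta}4,
\]
a contradiction. Hence $\M(\alpha)>(\Delta/4)(\alpha/2)^{2\pi K/\delta}$. Finally, $\Delta/4\ge2^{-K}\ge(\alpha/2)^{K/\delta}$ and $2\pi+1<8$, which gives \eqref{eq:law}.

\emph{Part (ii).} Choose $K$ so that $B=N^{1/8}$. Then $K=\Theta(\log N)$, and Lemma \ref{lem:transfer} gives $\hat\eta\to0$ in probability. Let $b=\sum_k|b_k|$. For the $i$-th pair under examination, draw $k,k'$ independently with probabilities $|b_k|/b$, and compute from $y_i$
\[
V_i=b\,\mathrm{sign}(b_k)f(z_i^{\rho_k}),\qquad V_i'=b\,\mathrm{sign}(b_{k'})f(\tilde z_i^{\rho_{k'}}).
\]
Given $f$ and the samples, these variables are independent with mean $Af(z_i)$. Set
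\[
W_1=\frac1N\sum_ig_iV_i-\Ete[g\,Af(z)\mid f],\qquad W_2=\frac1N\sum_iV_iV_i'.
\]
The test answers ``training set'' if $W_1>\Delta/2$ or $W_2>3$. The centering term can be estimated to within $o(1)$ in probability by running the same procedure on $N$ fresh samples. Both statistics have conditional standard deviation at most $B^2/\sqrt N=o(1)$.

For fresh pairs, this last bound also holds conditionally on $f$ alone. So $W_1=o(1)$ and $W_2\le1+o(1)$ with probability tending to one.

For the training pairs, there are two cases. If $N^{-1}\sum_i(Af(z_i))^2>4$, then $W_2\ge4-o(1)$. Otherwise, the argument leading to \eqref{eq:split} gives $N^{-1}\sum_i|r_f(z_i)|\le e^{-K/2}+3\sqrt{\hat\eta}=o(1)$, and therefore $W_1\ge\hat\Delta_\delta-o(1)$. All these errors vanish in probability, which completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lip}]
Let $K=8(\I+1)/\Delta_0$ and $r_f=f-T_{1-\delta}f$. Since $(1-(1-\delta)^l)^2\le\delta l$, we have $\norm{r_f}_2^2\le\delta\Lambda^2=e^{-2K}$. Also $|r_f|\le2$. By Lemma \ref{lem:transfer},
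\[
|\Delta_0-\Delta_\delta|\le e^{-K}+e^{-K/2}+\frac{2(\I+1)}K\le\frac{4(\I+1)}K=\frac{\Delta_0}2.\qedhere
\]
\end{proof}

\section{Proofs for label leakage}

The main step is the following backward uniqueness statement, in which the dimensions are arbitrary.

\begin{lemma}\label{lem:backward}
Let $\lambda_n,h_n$ be functions on standard Gaussian spaces $\R^{d_n}$. Suppose that $(\lambda_n)$ is uniformly integrable, that $|h_n|\le1$, and that
\begin{equation}\label{eq:tails}
\lim_{D\to\infty}\sup_n\sum_{l>D}\norm{J_lh_n}_2^2=0.
\end{equation}
If $\norm{U_\rho\lambda_n}_1\to0$ for some $\rho\in(0,1)$, then $\E[\lambda_nh_n]\to0$.
\end{lemma}

\begin{proof}
Suppose otherwise. Passing to a subsequence, we may assume that $|\E[\lambda_nh_n]|\ge\eta>0$ for all $n$.

Fix a free ultrafilter. Let $\mathcal H$ be the Hilbert space of $L^2$-bounded sequences modulo null sequences, with inner product given by the ultralimit. Let $\mathcal H_l$ be the closed subspace of sequences in the $l$-th chaos. By the equivalence of $L^2$ and $L^4$ norms, multiplication is well defined and continuous from $\mathcal H_{\le a}\times\mathcal H_{\le b}$ to $\mathcal H_{\le a+b}$. For $l\ge1$, let $\mathcal Q_l$ be the orthogonal complement in $\mathcal H_l$ of
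\begin{equation}\label{eq:products}
\big\{J_l(YY'):\ Y\in\mathcal H_a,\ Y'\in\mathcal H_{l-a},\ 1\le a<l\big\}.
\end{equation}

\emph{Step 1: The spaces $\mathcal Q_l$ generate all polynomial sequences.}
Let $\mathcal A_l$ be the span of the constants and of the products of elements of $\mathcal Q_1,\mathcal Q_2,\dots$ with total degree at most $l$. We show by induction that $\mathcal A_l$ is dense in $\mathcal H_{\le l}$. This is clear for $l\le1$. For $Y,Y'$ as in \eqref{eq:products}, the induction hypothesis and continuity of multiplication put $YY'$ in the closure of $\mathcal A_l$. The same holds for $J_l(YY')$, which differs from $YY'$ by an element of $\mathcal H_{\le l-1}$. Together with $\mathcal Q_l\subseteq\mathcal A_l$, these elements span a dense subspace of $\mathcal H_l$.

\emph{Step 2: Elements of $\mathcal Q_l$ have vanishing contractions.}
Let $(I_l(q_n))\in\mathcal Q_l$ and $1\le a<l$. View $q_n$ as a $d_n^a\times d_n^{l-a}$ matrix $M_n$. Since $q_n$ is symmetric, $\norm{M_n}_{\rm op}=\langle q_n,q_n'\otimes q_n''\rangle$ for some symmetric unit tensors $q_n',q_n''$. This equals $\E[I_l(q_n)I_a(q_n')I_{l-a}(q_n'')]/l!$, whose ultralimit is zero by the definition of $\mathcal Q_l$. Hence
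\[
\norm{q_n\otimes_aq_n}=\norm{M_n^\top M_n}_F\le\norm{M_n}_{\rm op}\norm{M_n}_F
\]
has ultralimit zero as well.

\emph{Step 3: A bounded approximation of $h_n$.}
Choose $R$ such that $\E[|\lambda_n|\mathbf 1\{|\lambda_n|>R\}]\le\eta/8$ for all $n$, and put $\epsilon=\eta/(8R)$. By \eqref{eq:tails} and Step 1, there are orthonormal elements $Q^j\in\mathcal Q_{l_j}$, $j\le k$, and a polynomial $p$ such that $(h_n)$ is within distance $\epsilon$ of $p(Q^1,\dots,Q^k)$ in $\mathcal H$. Write $Q_n=(Q_n^1,\dots,Q_n^k)$.

Pass to an ordinary subsequence along which $\norm{h_n-p(Q_n)}_2$, the covariances of $Q_n$, and the finitely many contraction norms converge to their ultralimits. By Step 2, (G1) and (G2), $Q_n$ converges in law to $\mathcal N(0,I_k)$.

Clipping $p$ to $[-1,1]$ does not increase its distance from $h_n$. The clipped function is within $\epsilon$, in $L^2(\mathcal N(0,I_k))$, of a trigonometric polynomial $v$ with $|v|\le1$ everywhere. To obtain $v$, cut the function off continuously inside a large cube, extend it periodically, and take a Fej\'er mean. Thus $\limsup_n\norm{h_n-v(Q_n)}_2\le2\epsilon$, and
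\begin{equation}\label{eq:approx}
\limsup_n\big|\E[\lambda_n(h_n-v(Q_n))]\big|\le\frac\eta4+2R\epsilon=\frac\eta2.
\end{equation}

\emph{Step 4: Deconvolution.}
Fix $\omega\in\R^k$ and define
\[
u_n=\beta\exp\Big(i\sum_j\omega_j\rho^{-l_j}Q_n^j\Big),\qquad\beta=\exp\Big(\frac12\sum_j\omega_j^2(\rho^{-2l_j}-1)\Big).
\]
Let $X_1,X_2$ be $\rho$-correlated copies of $X$, independent given $X$. Then
\begin{equation}\label{eq:deconv}
\norm{U_\rho u_n-e^{i\omega\cdot Q_n}}_2^2=\E\Big[\big(u_n(X_1)-e^{i\omega\cdot Q_n(X)}\big)\overline{\big(u_n(X_2)-e^{i\omega\cdot Q_n(X)}\big)}\Big].
\end{equation}
The integrand is a fixed bounded continuous function of $(Q_n(X),Q_n(X_1),Q_n(X_2))$. Each component of this vector lies in a fixed chaos of the joint Gaussian space. By (G2), the vector converges in law to $(Y,Y_1,Y_2)$, where
\[
Y_s^j=\rho^{l_j}Y^j+\sqrt{1-\rho^{2l_j}}\,N_s^j\qquad(s=1,2)
\]
and all the $Y^j,N_s^j$ are independent standard Gaussians. In the limit, the two factors in \eqref{eq:deconv} are independent given $Y$, and the choice of $\beta$ makes their conditional means zero. So \eqref{eq:deconv} tends to zero.

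The functions $U_\rho u_n-e^{i\omega\cdot Q_n}$ are bounded by $\beta+1$ and tend to zero in probability. Uniform integrability then gives
\[
\big|\E[\lambda_ne^{i\omega\cdot Q_n}]\big|\le\big|\E[\lambda_nU_\rho u_n]\big|+o(1)\le\beta\norm{U_\rho\lambda_n}_1+o(1)\to0.
\]
As $v$ has finitely many frequencies, $\E[\lambda_nv(Q_n)]\to0$. Together with \eqref{eq:approx}, this contradicts $|\E[\lambda_nh_n]|\ge\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:label}]
Let $p_f$ be the density, with respect to $P_0^{\otimes d}$, of a uniformly chosen training input given $f$. Define $\lambda_f(z)=p_f(z)\Etr[g\mid f,z]$, so that $|\lambda_f|\le p_f$. By convexity of relative entropy and independence of the samples,
\[
\E_f\E_z[p_f\log p_f]\le\frac1N\sum_iI(f;z_i)\le\I_0.
\]
Set $\ell_f=\sup_{|\psi|\le1}\E_{z,S}[\lambda_f(z)\psi(S,z_S)]$. Then $\LL(\alpha)=\E_f\ell_f$. Since $\E[g\mid z]=0$, we also have $\Delta_\delta=\E_f\E_z[\lambda_fT_{1-\delta}f]$. The inner expectation is at most $1$, so it is at least $\Delta/2$ with probability at least $\Delta/2$.

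Suppose that the theorem fails, and take a sequence of counterexamples with $\LL(\alpha)\le1/n$. By Markov's inequality, each has an output $f_n$ such that
\begin{equation}\label{eq:three}
\E_z[\lambda_{f_n}T_{1-\delta}f_n]\ge\frac\Delta2,\qquad\E_z[p_{f_n}\log p_{f_n}]\le\frac{8\I_0}\Delta,\qquad\ell_{f_n}\le\frac8{n\Delta}.
\end{equation}
Choose a step function $\chi$ that maps a standard Gaussian to $P_0$, and apply it coordinatewise. Put $\lambda_n=\lambda_{f_n}\circ\chi$ and $h_n=(T_{1-\delta}f_n)\circ\chi$. We check the hypotheses of Lemma \ref{lem:backward}. Uniform integrability follows from the entropy bound in \eqref{eq:three}.

For \eqref{eq:tails}, define $V_r$ on the finite-dimensional space $L^2(P_0)$ by $\langle\phi,V_r\phi'\rangle=\langle\phi\circ\chi,U_r(\phi'\circ\chi)\rangle$. This operator is symmetric, fixes the constants, and tends to the identity as $r\to1$. So for each $\eta\in(0,1)$ there is $r<1$ such that $V_r\succeq T_{1-\eta}\succeq0$ on one coordinate. Tensor powers preserve this order. Therefore
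\[
(1-r^D)\sum_{l>D}\norm{J_lh_n}_2^2\le\norm{h_n}_2^2-\langle h_n,U_rh_n\rangle\le\sup_{l\ge0}\big(1-(1-\eta)^l\big)(1-\delta)^{2l}\le\frac\eta\delta.
\]
Letting $D\to\infty$ and then $\eta\to0$ gives \eqref{eq:tails}.

Finally, for scalar Gaussians, let $\nu_\sigma$ be the law of $\rho X+\sqrt{1-\rho^2}X'$ given $\chi(X)=\sigma$, where $\sigma$ is in the support of $P_0$. As $\rho\to0$, these finitely many laws converge to $\mathcal N(0,1)$ in total variation. Fix $\rho>0$ such that their minimum has mass at least $1-\alpha$. By Appendix \ref{app:facts}, the whole noisy Gaussian vector can be simulated from $(S,z_S)$, where $z=\chi(X)$. Thus, for every $|u|\le1$ there is $|\psi|\le1$ such that $\E[\lambda_nU_\rho u]=\E_{z,S}[\lambda_{f_n}(z)\psi(S,z_S)]$. This gives $\norm{U_\rho\lambda_n}_1\le\ell_{f_n}\to0$.

Lemma \ref{lem:backward} now contradicts the first inequality in \eqref{eq:three}.
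\end{proof}

\section{Proofs for the upper bounds}

Let $c_0$ be a small absolute constant and $D=\lfloor c_0/\delta\rfloor$. For $c$ sufficiently small, the conditions $\delta\le c$, $n\le\delta\sqrt d$ and $N\le d^{c/\delta}$ imply
\[
D\ge\frac{c_0}{2\delta}\ge4,\qquad s:=\Big\lfloor\frac d{nD}\Big\rfloor\ge\sqrt d,\qquad N\le d^{D/16}.
\]
Select disjoint sub-blocks $z^{(j,l)}\in\{\pm1\}^s$ of the input, for $j\le n$ and $l\le D$. Under the prior $\Pi$, let $\theta=(\theta_1,\dots,\theta_n)$ consist of independent standard Gaussian tensors in $(\R^s)^{\otimes D}$. Define $F_\theta=(F_1,\dots,F_n)$ by
\[
F_j(z)=\mathrm{sign}\big\langle\theta_j,\ z^{(j,1)}\otimes\cdots\otimes z^{(j,D)}\big\rangle.
\]
Almost surely, $F_j$ is odd in each of its sub-blocks. In particular, $F_\theta(z)$ is uniform given $\theta$.

Let $\nu_\pm$ be probability measures on $\{\pm1\}^n$, with densities $\ell_\pm$ relative to the uniform measure. In the \emph{planted law}, $\theta\sim\Pi$ and, given $\theta$, the pairs $(z_i,g_i)$ are i.i.d.\ with density $\ell_g(F_\theta(z))$ relative to the data distribution. The planted training set has density
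\[
R(Z,G)=\E_{\theta\sim\Pi}\prod_i\ell_{g_i}(F_\theta(z_i)).
\]
The algorithm samples $\theta$ from the planted law conditioned on $(Z,G)$ if $R\ge1/2$, and from $\Pi$ otherwise.

\begin{lemma}\label{lem:plant}
The following statements hold.
\begin{enumerate}
\item[(a)] We have $R\ge1/2$ with probability at least $1-6N^{-2}$, and the law of $(\theta,Z,G)$ is within total variation $8N^{-2}$ of the planted law.
\item[(b)] Any model determined by $\theta$ has $\I\le\log2+\Etr[\log_+\ell_g(F_\theta(z))]$.
\item[(c)] Under the planted law, $F_\theta(z^{1-\delta})$ is obtained from $F_\theta(z)$ by flipping each bit with probability $p\le\sqrt{c_0}$. The flips are independent of each other and of $(F_\theta(z),g)$.
\item[(d)] Under the planted law and given $\theta$, the feature $y$ can be simulated by observing each bit of $F_\theta(z)$ with probability $a=\alpha^{D/2}$. On uniform bits, the same simulation outputs the feature of a fresh input.
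\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given $Z$, the $nN$ signs $F_\theta(Z)$ are the signs of a Gaussian vector with block-diagonal correlation matrix $\Sigma$. The off-diagonal entries of block $j$ are $\prod_l\langle z_i^{(j,l)},z_{i'}^{(j,l)}\rangle/s$, and they have second moment $s^{-D}$. Hence
\[
\E\norm{\Sigma-I}_F\le N\sqrt n\,s^{-D/2}\le Nd^{1/4-D/4}\le Nd^{-3D/16}\le N^{-2}.
\]
The total variation distance between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,I)$ is at most $\frac32\norm{\Sigma-I}_F$ \cite{DMR}. So the average over sign patterns $\sigma$ of
\[
\E_Z\big|2^{nN}\,\Pi(F_\theta(Z)=\sigma)-1\big|
\]
is at most $3N^{-2}$. This quantity does not depend on $\sigma$, because negating $z_i^{(j,1)}$ preserves the law of $Z$ and flips only $F_j(z_i)$.

Given $G$, the density $R$ is a convex combination of the variables $2^{nN}\Pi(F_\theta(Z)=\sigma)$, with weights $\prod_i\nu_{g_i}(\sigma_i)$. Thus $\E|R-1|\le3N^{-2}$, and Markov's inequality gives the first claim. The two laws of the data are within distance $\frac32N^{-2}$, and the conditional laws of $\theta$ agree when $R\ge1/2$. This gives the second claim.

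(b) The mutual information is at most the expected relative entropy of the output law with respect to $\Pi$. This relative entropy is zero if $R<1/2$. Otherwise, it is the conditional mean of $\sum_i\log\ell_{g_i}(F_\theta(z_i))-\log R$.

(c) First let $\theta$ and $z$ be independent. Different blocks are then independent. The symmetry $\theta_j\mapsto-\theta_j$ shows that the flip of bit $j$ is independent of its value. Tilting by $\ell_g(F_\theta(z))$ therefore preserves the law of the flips and their independence. Let $q$ be the correlation of the two Gaussian variables whose signs are compared, so that $\E q=(1-\delta)^D$. Then
\[
p=\frac{\E\arccos q}\pi\le\E\sqrt{\frac{1-q}2}\le\sqrt{D\delta}\le\sqrt{c_0}.
\]

(d) Given $\theta$ and $F_\theta(z)=\sigma$, the blocks are independent of each other and of $g$. The part of $y$ in block $j$ has density $1+\sigma_je_j(y)$ relative to its law for a fresh input, where $e_j=\E[F_j\mid y]$ is computed for a fresh input. Every monomial of $F_j$ has degree at least $D$, so $\E|e_j|\le(\E e_j^2)^{1/2}\le\alpha^{D/2}$. The minimum of the two densities has mass at least $1-a$, and Appendix \ref{app:facts} applies. Their average is $1$, which gives the last claim.
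\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tight}]
Identify $\{\pm1\}^n$ with $\mathbb F_2^n$. A Hamming ball of radius $n/10$ has fewer than $2^{n/2}$ points. By a union bound over a random matrix, there is an $(n/2)\times n$ matrix all of whose nontrivial row combinations have weight greater than $n/10$. Let $\mathsf C_+$ be its kernel, which has size $2^{n/2}$. The balls of radius $n/10$ around $\mathsf C_+$ do not cover the space, so some coset $\mathsf C_-$ is at distance greater than $n/10$ from it.

Let $\nu_\pm$ be uniform on $\mathsf C_\pm$. Under either measure, any set of at most $n/10$ bits is uniform. Define $f(z)=1$ if $F_\theta(z)$ is within distance $n/20$ of $\mathsf C_+$, and $f(z)=-1$ otherwise.

When $R\ge1/2$, we have $F_\theta(z_i)\in\mathsf C_{g_i}$ for all $i$, so $f$ interpolates. Since $\ell_\pm\le2^{n/2}$, Lemma \ref{lem:plant}(b) gives $\I\le(1+n/2)\log2\le n$. Take $\sqrt{c_0}\le1/40$. By (c) and Hoeffding's inequality, more than $n/20$ bits flip with planted probability at most $e^{-n/800}$. The test term in $\Delta_\delta$ is zero, so (a) gives $\Delta_\delta\ge1-2e^{-n/800}-16N^{-2}$.

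The condition $\delta\le c\log(1/\alpha)$ ensures that $a\le2^{-20}$. The simulation in (d) therefore observes more than $n/10$ bits with probability at most
\[
2^na^{n/10}\le a^{n/20}=\alpha^{Dn/40}\le\alpha^{cn/\delta}.
\]
Outside this event, it can be coupled exactly with the simulation on uniform bits, which yields a fresh pair $(y,g)$. A union bound over $k$ pairs proves \eqref{eq:tight} under the planted law. By (a), returning to the actual law adds at most $16N^{-2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:double}]
Let $w$ be the probability density proportional to $(\sin(u/8)/u)^4$. It has finite variance, and its characteristic function $\hat w$ vanishes outside $[-1/2,1/2]$. Hence $w_\pm(u)=w(u)(1\pm\cos u)$ are probability densities. To sample from $\nu_\pm$, draw $u\sim w_\pm$ and then $n$ independent signs with mean $\tanh(u/\sqrt n)$. Set
\[
f(z)=\cos\Big(n^{-1/2}\sum_jF_j(z)\Big).
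\]
We take $n$ large depending on $\alpha,\delta$, and then $N$ large depending on $n$.

By convexity, the relative entropy of $\nu_\pm$ with respect to the uniform measure is at most $\int u^2w_\pm\le C$. Also $\log_+\ell_\pm\le n$, and $\E_{\nu_\pm}\log_+\ell_\pm$ exceeds this relative entropy by at most $1/e$. Lemma \ref{lem:plant}(a),(b) give $\I\le C$.

By (c), given $u$, the normalized sum of the perturbed bits converges to $\mathcal N((1-2p)u,1)$, uniformly in $p\le\sqrt{c_0}$. The planted value of $\E[gf(z^{1-\delta})]$ is thus
\[
e^{-1/2}\int w(u)\cos u\,\cos((1-2p)u)\,du+o_n(1)=\tfrac12e^{-1/2}\hat w(2p)+o_n(1).
\]
Choose $c_0$ so that $\hat w\ge0.9$ on $[0,2\sqrt{c_0}]$. The main term is then greater than $0.27$, and (a) gives $\Delta_\delta\ge1/4$.

By (d), the planted label leakage is at most the total variation distance between the partially observed bits under $\nu_+$ and $\nu_-$. If $k$ bits with sum $t$ are observed, their likelihood ratio given $u$, relative to uniform bits, is $e^{ut/\sqrt n}\cosh(u/\sqrt n)^{-k}$. For uniform bits, $(t/\sqrt n,k/n)$ converges in law to $(\sqrt aX,a)$, with $X$ standard Gaussian. Couple these variables so that the convergence is almost sure. By Scheff\'e's lemma, the likelihood ratio converges in $L^1$ to $e^{u\sqrt aX-au^2/2}$. Dominated convergence in $u$ shows that the total variation distance tends to
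\[
\int\big|(w\cos)*\phi_a\big|,
\]
where $\phi_a$ is the density of $\mathcal N(0,1/a)$.

Fix a Schwartz function $\chi$ with $\hat\chi=1$ on $[-1/4,1/4]$ and $\hat\chi=0$ outside $[-1/2,1/2]$. Then $(w\cos)*\chi=0$, so the last integral is at most $\int|\phi_a-\chi*\phi_a|$. By Cauchy--Schwarz and Plancherel, this is at most a constant times the Sobolev $H^1$ norm of $(1-\hat\chi(\omega))e^{-\omega^2/(2a)}$. That norm is at most $Ce^{-c/a}$. Since $1/a\ge\alpha^{-c_0/(4\delta)}$, the result follows from (a).
\end{proof}

\section{Proof of Theorem \ref{thm:kernel}}\label{app:kernel}

\emph{Part (i).} Condition on samples $2,\dots,N$. The kernel $\KK$ is positive semidefinite and independent of $z_1$. Its normalized version can be written as $\langle u(z),u(z')\rangle$, where $u$ is Hilbert-valued and $\norm{u(z)}\le1$. Decomposing $u$ and averaging over the conditioning gives
\[
\Gamma(\rho)=\sum_{l\ge0}w_l\rho^l,\qquad w_l=\E\sum_{|S|=l}\norm{u_S}_2^2\ge0,\qquad\sum_lw_l\le1.
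\]
Let $\vartheta=\log\alpha/\log(1-\delta)>1$. Jensen's inequality, with the missing mass placed at zero, gives
\[
\sum_{l\ge1}w_l(1-\delta)^{l\vartheta}\ge\Big(\sum_{l\ge1}w_l(1-\delta)^l\Big)^\vartheta,
\]
which is \eqref{eq:frontier}.

In case (a), let $\Omega$ be the inverse of the kernel matrix of $N+1$ independent inputs, rescaled to have unit diagonal. By the Schur complement formula and exchangeability, each off-diagonal entry has mean $-\Gamma(0)$. Since $\Omega\succeq0$,
\[
0\le\E[\mathbf 1^\top\Omega\mathbf 1]=(N+1)\big(1-N\Gamma(0)\big).
\]

Now let $\varphi$ list the multilinear monomials of degree $l$, normalized to have unit norm. Its covariance is $I/\binom dl$, so $\E\norm{\varphi(z_1)-P^\perp\varphi(z_1)}^2\le N/\binom dl\to0$. Therefore $\Gamma(\rho)=\E\langle\varphi(z^\rho),\varphi(z)\rangle+o(1)=\rho^l+o(1)$. This gives equality in the limit.

\emph{Part (ii).} Bayes' rule gives
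\begin{equation}\label{eq:bayes}
m(z)-m_{-1}(z)=\frac{g_1\,\KK(z,z_1)}{1+g_1m_{-1}(z_1)},
\end{equation}
which also proves \eqref{eq:align} in case (b). Evaluate at $z=z_1^\rho$, multiply by $\xi_1$, and average over $g_1$. The term with $m_{-1}(z_1^\rho)$ vanishes, and we get
\[
\CC(\rho)=\E\big[w(z_1)\KK(z_1^\rho,z_1)\big],\qquad w(z):=\frac{\mathrm{Var}(g\mid z)}{1-m_{-1}(z)^2}\in[\kappa,1/\kappa].
\]
Let $\tilde f=f-m_{-1}$, where $f$ is drawn from the posterior given samples $2,\dots,N$, and let $V=\E\|\tilde f\|_2^2$. Then $\CC(\rho)=\E\langle w\tilde f,T_\rho\tilde f\rangle=\sum_la_l\rho^l$, where $\sum_l|a_l|\le V/\kappa$ by Cauchy--Schwarz. Also $\CC(1)\ge\kappa V$. Hence
\[
|\CC(\rho)-\CC(0)|\le\kappa^{-2}\CC(1)\qquad\text{for all complex }|\rho|\le1,
\]
which contains the upper bound.

For the lower bound, we may assume $\CC(1)>0$. Apply Lemma \ref{lem:three} to $H(\zeta)=\kappa^2(\CC(e^{-\zeta})-\CC(0))/\CC(1)$, with $t=\log(1/\alpha)$ and $\tau=-\log(1-\delta)\ge\delta$. Since $H(\tau)\ge\kappa^2/2$, we obtain
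\[
\sup_{t'\ge t}|H(t')|\ge(\kappa^2/2)^{\pi t/(2\tau)}\ge\alpha^{\pi\log(2/\kappa)/\delta}.
\]
As $\kappa\le1$, the lower bound follows. \qed

\end{document}
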